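# Hardness of Approximating Minimum Size {1,k}-Connected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding a subgraph with the fewest edges that contains a prescribed positive number of vertex disjoint paths between each pair of vertices. A 3/2-approximation is known for requirements 1 and 2, and sparse certificates give a $k$-approximation for requirements up to $k$. We prove that a polynomial dependence on $k$ is necessary unless NP ⊆ BPP. Under this assumption, for every $\varepsilon>0$ and every sufficiently large fixed $k$, there is no $k^{1/2-\varepsilon}$-approximation algorithm, even if all requirements are 1 or $k$. Under the same conditions, our reduction excludes a $k^{1-\varepsilon}$-approximation for weighted rooted $k$-connectivity, which nearly matches the known $O(k\log k)$ guarantee. We also give a randomized algorithm with expected ratio $O(\sqrt{n\log n})$ for unweighted graphs with $n$ vertices and arbitrary requirements.

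## 1 Introduction

The sites of a network rarely need equal protection. Some pairs must stay in contact after many failures, while for the others a single route is enough. We ask how well the smallest network of this kind can be approximated.

**Problem statement.** An instance of the vertex connectivity Survivable Network Design Problem (VC-SNDP) is an undirected graph with edge weights and an integer requirement $r_{uv}$ for each pair of vertices. A solution is a subgraph with $r_{uv}$ internally vertex disjoint $u$–$v$ paths for all $u,v$, and its weight is to be minimized. We write $k$ for the largest requirement and $n$ for the number of vertices. Two special cases concern us most.

- In **{1,k}-VC**, all weights are one and every requirement is 1 or $k$.
- In **rooted $k$-connectivity**, weights are arbitrary. The requirement is $k$ between a root and each vertex of a given set, and zero for all other pairs.

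**Previous results for general cases.** For edge disjoint paths, Jain [11] obtained ratio 2 for all weights and requirements. For vertex disjoint paths, ratio 2 is known when $k\le2$ [10]. Chuzhoy and Khanna [7] gave an $O(k^3\log n)$-approximation for VC-SNDP, and Nutov [21] gave an $O(k\log k)$-approximation for rooted $k$-connectivity.

Strong hardness results begin with Kortsarz, Krauthgamer and Lee [12]. Lower bounds of the form $k^{\Omega(1)}$ were proved for VC-SNDP in [4] and for the rooted problem in [5], and the exponents were raised in [14, 18]. The best published bounds that we know are due to Minzer and Zheng [19]. They are $k^{1/3-\varepsilon}$ for VC-SNDP and $k^{1/5-\varepsilon}$ for rooted $k$-connectivity, both under randomized reductions.

**Unweighted problems with positive requirements.** If zero requirements are allowed, weights can be simulated by subdividing edges. This fails when all requirements are positive, because every subdividing vertex must then be connected. So the lower bounds above do not carry over, and much better algorithms are known.

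When all requirements equal $k$, the ratio is $1+1/k$ by Cheriyan and Thurimella [6]. For requirements in $\{1,2\}$, Krysta [13] obtained ratio 3/2, for both edge and vertex connectivity. He observed that the sparse certificates of Nagamochi and Ibaraki [20], which have at most $k(n-1)$ edges, give ratio $k$ for requirements in $\{1,\dots,k\}$. He also singled out general vertex connectivity requirements in unweighted graphs as poorly understood. As far as we know, the only lower bound has been MAX SNP-hardness [8], which leaves room for a constant ratio independent of $k$.

**Our contributions.** Let $\varepsilon>0$, let $k$ be a sufficiently large constant, and assume NP ⊄ BPP. We prove that {1,k}-VC has no $k^{1/2-\varepsilon}$-approximation algorithm. In fact, one cannot distinguish instances that have a solution with $(1+\varepsilon)n$ edges from instances that need $k^{1/2-\varepsilon}n$ edges (Theorem 1). The exponent exceeds the one in [19], where weights and zero requirements are available.

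Under the same assumptions, a simpler case of the reduction shows that rooted $k$-connectivity has no $k^{1-\varepsilon}$-approximation algorithm (Theorem 2). Hence the exponent of $k$ in Nutov's guarantee is optimal.

On the positive side, we give a randomized algorithm for unweighted VC-SNDP with expected ratio $O(\sqrt{n\log n})$ (Theorem 3). The same rounding gives $O(\sqrt{k\log k})$ on the instances of Theorem 1, so the exponent 1/2 is exact for these instances.

The main difficulty is that nothing is free in {1,k}-VC. Each vertex costs about one edge, and each terminal costs at least $k/2$ edges. To obtain a gap, few terminals must force many edges on few vertices. We therefore place about $k^{3/2}$ copies of one hard constraint system on the same vertices, using a dense graph that splits into large induced matchings. About $k$ global terminals then select the matching that a demand may use. The key gadget passes their choice to the whole graph at a cost of $O(k)$ edges per terminal and $O(1)$ per vertex.

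Several ingredients come from earlier work. Blocking a vertex by a forced padding path goes back to [12, 4]. Padding only the siblings along a path in a tree was used for directed graphs by Liao et al. [16]. Dense unions of induced matchings are due to Alon, Moitra and Sudakov [1], and we use a variant of their construction, based on Behrend's sphere argument [2]. Our constraints are multi-prover agreement tests in the style of Feige [9], made sparse by sampling as in [14].

**Organization of the paper.** Section 2 begins with notation and the two results that we quote. Section 2.1 constructs the hard constraint systems. Section 2.2 gives the reduction to {1,k}-VC, and Section 2.3 applies it to the rooted problem. Section 2.4 contains the algorithm, and Section 3 states what remains open.

## 2 Preliminaries

Network design instances are simple, undirected and feasible. Paths with common ends are called *disjoint* if they are distinct and share no internal vertex. We write $[q]=\{1,\dots,q\}$ and $\hat r_u=\max_v r_{uv}$, and $\mathrm{opt}$ denotes the optimal value. In an unweighted instance, counting degrees gives $\sum_u\hat r_u\le2\,\mathrm{opt}$. Two classes of instances are *hard to distinguish* if a randomized polynomial time algorithm that distinguishes them would imply NP ⊆ BPP.

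A *projection game* with alphabet $[q]$ consists of a bipartite graph with sides $U,U'$, a probability distribution $\mu$ on its edges, and a map $\pi_e:[q]\to[q]$ for each edge $e$. A labeling of the vertices satisfies $e=(u,y)$, where $u\in U$, if $\pi_e$ maps the label of $u$ to the label of $y$. The *value* of the game is the largest total probability of the edges satisfied by one labeling. A smaller alphabet on either side can be padded to $[q]$ without changing the value.

**Proposition 1 (Minzer and Zheng [19]).** *For every $\eta>0$, every sufficiently large power of two $q$, and every $\tau>0$, it is NP-hard to decide whether a projection game with alphabet $[q]$ has value at least $1-\tau$ or at most $q^{-1+\eta}$.*

We will use the fact that $\tau$ is chosen after $q$, as in the statement in the abstract of [19].

**Proposition 2 (Mader [17]).** *For every integer $t\ge1$, a graph of average degree at least $4t$ has a $(t+1)$-vertex-connected subgraph.*

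### 2.1 Reducing to star systems

A *star system* $\Phi$ has an alphabet $[q]$ and $m\ge2$ disjoint sets of variables $X_1,\dots,X_m$, each of size $N$. A constraint has the form
$$C=(x_1,\dots,x_m;\ \pi_1,\dots,\pi_m),\qquad x_i\in X_i,\quad \pi_i:[q]\to[q].$$
A *list assignment* $L$ gives each variable $x$ a set $L(x)\subseteq[q]$. Its cost is $\sum_x|L(x)|$, and it *satisfies* $C$ if
$$\pi_1(L(x_1))\cap\dots\cap\pi_m(L(x_m))\neq\emptyset .$$
Let $\mathrm{opt}(\Phi)$ be the least cost of satisfying all constraints. We call $\Phi$ *admissible* if the full lists satisfy all constraints, there are at most $qN$ constraints, and each variable occurs in at most $d=200mq$ of them.

**Lemma 1.** *Fix $m\ge2$ and a sufficiently large power of two $q$. Admissible star systems with*
$$\mathrm{opt}(\Phi)\le2mN\quad\text{(yes case)}\qquad\text{and}\qquad \mathrm{opt}(\Phi)>\frac{q^{1-2/m}}{200m}\,N\quad\text{(no case)}$$
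*are hard to distinguish. We may require $N$ to exceed any given constant.*

**Proof:** Take a game from Proposition 1 with $\eta=1/m$ and $\tau=1/(10mq)$. Let $\mu(u)$ be the total probability of the edges at $u\in U$, and let $N_0\ge|U|$ exceed the given constant. Replace each $u$ by $\lceil\mu(u)N_0\rceil$ copies, dividing the probability of each of its edges equally among them. This does not change the value. Now $N=|U|$ lies between $N_0$ and $2N_0$, and $\mu(u)\le2/N$ for every $u$.

Put $X_i=U\times\{i\}$. To draw a constraint, choose $y\in U'$ from the marginal of $\mu$. Then choose edges $e_i=(u_i,y)$, $i\in[m]$, independently from $\mu$ conditioned on $y$. The constraint has variables $(u_i,i)$ and maps $\pi_{e_i}$. Note that each $e_i$ has distribution $\mu$.

Draw $qN$ constraints independently. Call one *void* if the full lists do not satisfy it, and *crowded* if one of its variables occurs in at least $d$ others. If more than $N$ constraints are void, answer that the game has small value. Otherwise delete the void and the crowded constraints. What remains is an admissible system $\Phi$.

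*Completeness.* Fix a labeling of value at least $1-\tau$. The expected number of constraints drawn with an unsatisfied edge is at most $qN\cdot m\tau=N/10$. So with probability at least 9/10 there are at most $N$ of them. All other constraints are satisfied by the singleton lists of the labeling, and in particular they are not void. Each exceptional constraint that survives can be satisfied by adding $m$ labels. Thus $\mathrm{opt}(\Phi)\le2mN$.

*Soundness.* Suppose that the value is at most $q^{-1+1/m}$, and put $\ell=q^{1-2/m}/(200m)$. Fix sets $\Lambda(u)\subseteq[q]$ with $\sum_u|\Lambda(u)|\le\ell N$, and give the list $\Lambda(u)$ to every variable $(u,i)$. We first show that $\Lambda$ satisfies a random constraint with probability at most 1/5.

Call $u$ *light* if $|\Lambda(u)|\le20m\ell$. The mean of $|\Lambda(u)|$ under $\mu$ is at most $2\ell$. Hence the probability that some $u_i$ is not light is at most 1/10.

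For $y\in U'$ and $\beta\in[q]$, let $\theta(y,\beta)$ be the probability that a random edge $e=(u,y)$ at $y$ has $u$ light and $\beta\in\pi_e(\Lambda(u))$. Let $\theta(y)=\max_\beta\theta(y,\beta)$. Label each $y$ by a maximizing $\beta$, and each $u$ by a random element of $\Lambda(u)$ if there is one. The expected value of this labeling is at least $\mathbb E\,\theta(y)/(20m\ell)$. Therefore
$$\mathbb E\,\theta(y)\le20m\ell\,q^{-1+1/m}=q^{-1/m}/10 .$$
Given $y$, the probability that all $u_i$ are light and the constraint is satisfied is at most
$$\min\{1,\ q\,\theta(y)^m\}\le q^{1/m}\theta(y).$$
Averaging over $y$ gives at most 1/10, and the bound 1/5 follows.

By Hoeffding's inequality, $\Lambda$ satisfies at least 4/5 of the drawn constraints with probability at most $e^{-0.72qN}$. There are at most $2^{qN}$ choices of $\Lambda$, and $\ln2<0.7$. So for large $q$, with probability at least 9/10, no choice satisfies that many.

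A given variable of a drawn constraint occurs in at most $2q$ others in expectation. The constraint is thus crowded with probability at most $m\cdot2q/d=1/100$. With probability at least 9/10, at most $qN/10$ constraints are crowded.

Assume that both events hold and that $\Phi$ is produced. Then at most $qN/10+N\le qN/5$ constraints were deleted. If $L$ satisfied $\Phi$ at cost at most $\ell N$, then $\Lambda(u)=\bigcup_iL(u,i)$ would satisfy at least 4/5 of the drawn constraints, a contradiction. The reduction is therefore correct with probability at least 4/5 in both cases. ∎

From here to the end of Section 2.3, $\Phi$ is admissible, and constants in asymptotic notation may depend on $m$ and $\varepsilon$.

### 2.2 Application to {1,k}-VC

The reduction has two phases. The first encodes many copies of $\Phi$ in a graph in which each demand may use only certain vertices. The second enforces these restrictions by connectivity requirements. The following object links the two phases.

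A **switched network** consists of a graph $D$, finite sets $A$ and $B\ne\emptyset$, an integer $p\ge1$, and the following data.

1. A coloring $\chi$ of $V(D)$ with $w$ colors. Each color is *local* or *global*, and a vertex has the type of its color.
2. For each $a\in A$, a *region* $R_a\subseteq V(D)$ whose vertices have distinct colors. It contains three disjoint sets of local vertices: a *boundary* $Z_a$, a set $S_a$ of $p$ *sources*, and a set $T_a$ of $p$ *sinks*. Every neighbor of a vertex in $R_a\setminus Z_a$ lies in $R_a$.
3. For each $b\in B$, a set $Y_b$ of global colors.

A vertex $y\in R_a$ is *closed* for the pair $(a,b)$ if $y\in Z_a$ or $\chi(y)\in Y_b$. The other vertices of $R_a$ are *open*. A set $F\subseteq E(D)$ *serves* $(a,b)$ if it contains $p$ vertex disjoint paths from $S_a$ to $T_a$ that use only open vertices.

#### 2.2.1 The reduction – phase 1

Let $\Gamma=[p]\times[q]$. A **core** with set of *settings* $B$ is a graph $K$ in which some edges are *marked*. It has $2pq$ distinct vertices $\mathrm{in}(\gamma),\mathrm{out}(\gamma)$, $\gamma\in\Gamma$. For each $b\in B$ and $\gamma\in\Gamma$ it has a path $Q(b,\gamma)$ from $\mathrm{in}(\gamma)$ to $\mathrm{out}(\gamma)$. We require two properties.

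- **(C1)** For each $b$, the paths $Q(b,\gamma)$, $\gamma\in\Gamma$, are vertex disjoint, and their union is an induced subgraph of $K$.
- **(C2)** Each $Q(b,\gamma)$ contains exactly one marked edge, and each marked edge lies on $Q(b,\gamma)$ for exactly one pair $(b,\gamma)$.

A matching of $pq$ marked edges is a core with one setting. The next lemma gives a core with almost as many settings as vertices.

**Lemma 2.** *Let $M$ be a positive integer with $pq\le M^{m-2}/m$. There is a core with $M^m$ settings and with $O(M^{m+1})$ vertices and unmarked edges.*

**Proof:** The squared Euclidean norm takes at most $mM^2$ values on $[M]^m$. So we can identify $\Gamma$ with a set of points of $[M]^m$ that all have the same norm. Put $B=[M]^m$, and let $\mathbf e_1,\dots,\mathbf e_m$ be the unit vectors of $\mathbb Z_{2M}^m$.

A *shifter* has a *junction* $(l,u)$ for each $0\le l\le m$ and $u\in\mathbb Z_{2M}^m$. It also has a *switch* $(l,u,i)$ for each $l\in[m]$, $u\in\mathbb Z_{2M}^m$ and $i\in[M]$. This switch is adjacent to the junctions $(l-1,u)$ and $(l,u+i\mathbf e_l)$, and there are no other edges.

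The *$b$-route* of $u$ is the path from $(0,u)$ to $(m,u+b)$ that takes the switch with $i=b_l$ at each level $l$. For fixed $b$, the $b$-routes are vertex disjoint. Any union of them is induced, since every edge is incident with a switch, and a switch on a route has both neighbors on that route.

The core consists of a left and a right shifter. Let $\mathrm{in}(\gamma)$ be the left junction $(0,\gamma)$, and let $\mathrm{out}(\gamma)$ be the right junction $(0,-\gamma)$. For all $b$ and $\gamma$, join the left junction $(m,b+\gamma)$ to the right junction $(m,b-\gamma)$ by a marked edge. The path $Q(b,\gamma)$ consists of the left $b$-route of $\gamma$, this edge, and the right $b$-route of $-\gamma$ in reverse.

Suppose that the marked edge of $(b',\gamma')$ has its left end on $Q(b,\gamma_1)$ and its right end on $Q(b,\gamma_2)$. Then
$$b'+\gamma'\equiv b+\gamma_1,\qquad b'-\gamma'\equiv b-\gamma_2\pmod{2M}.$$
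Subtracting gives $2\gamma'\equiv\gamma_1+\gamma_2$. All coordinates on both sides lie between 2 and $2M$, so equality holds over the integers. The three points have the same norm, which forces $\gamma_1=\gamma_2=\gamma'$, and then $b'=b$. This proves (C1) and (C2). The size bound follows from the definition of a shifter. ∎

Given $\Phi$ and any core $K$, we build a switched network. The set $A$ is the set of constraints, and $B$ is the set of settings.

1. For each variable $x$, take a copy $K_x$ of $K$, with its marks. Join each of its vertices $\mathrm{in}(\gamma)$ and $\mathrm{out}(\gamma)$ to the root of a new complete binary tree of depth $\lceil\log_2d\rceil$. In each of these trees, assign distinct leaves to the constraints that contain $x$.

2. For each constraint $C=(x_1,\dots,x_m;\pi_1,\dots,\pi_m)$ and each $j\in[p]$, add a source, a sink, and *relays* $v_{C,j}(i,\beta)$ for $1\le i<m$ and $\beta\in[q]$. For every $\beta$, let $v_{C,j}(0,\beta)$ denote the source and $v_{C,j}(m,\beta)$ the sink.

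3. For each such $C$, each $i\in[m]$ and each $\gamma=(j,\alpha)$, consider the two trees of $x_i$ at $\mathrm{in}(\gamma)$ and $\mathrm{out}(\gamma)$. Join the leaf of $C$ in the first tree to $v_{C,j}(i-1,\pi_i(\alpha))$. Join its leaf in the second tree to $v_{C,j}(i,\pi_i(\alpha))$.

4. The region $R_C$ contains the sources, sinks and relays of $C$ and the cores $K_{x_1},\dots,K_{x_m}$. From every tree of these cores it also contains the path from the root to the leaf of $C$, and the siblings of the non-root vertices of that path. These siblings form $Z_C$.

5. For $x\in X_i$, the copy of $y\in V(K)$ in $K_x$ gets the global color $(i,y)$. All other colors are local. The color of a tree vertex records $i$, the vertex of $K$ at which its tree is attached, its depth, and whether it is a left child. A source, sink or relay is colored by its name with $C$ omitted.

6. The set $Y_b$ consists of the colors $(i,y)$ such that $y$ lies on none of the paths $Q(b,\gamma)$.

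The colors within a region are distinct, and only vertices of $Z_C$ have neighbors outside $R_C$. So this is a switched network. It has
$$w=O(|V(K)|+pq\log q) \tag{1}$$
colors. Regions meet only if their constraints share a variable, so each region meets at most $md=O(q)$ others. Outside the cores, $D$ has $O(pq^2N)$ vertices and edges.

**Lemma 3.** *The least number of marked edges in a set $F\subseteq E(D)$ that serves all pairs in $A\times B$ is $p\,|B|\,\mathrm{opt}(\Phi)$.*

**Proof:** We may assume that $F$ contains all unmarked edges. For $b\in B$ and $j\in[p]$, define
$$L_{b,j}(x)=\{\alpha\in[q]:\ \text{the marked edge of }Q(b,(j,\alpha))\text{ in }K_x\text{ belongs to }F\}.$$
By (C2), choosing the marked edges of $F$ amounts to choosing these $p|B|$ list assignments independently. The number of marked edges is the sum of their costs. It suffices to show that $F$ serves $(C,b)$ if and only if $L_{b,j}$ satisfies $C$ for every $j$.

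Let $\gamma=(j,\alpha)$. The *strand* $(i,j,\alpha)$ is the path $Q(b,\gamma)$ in $K_{x_i}$, extended through the two trees at its ends to the leaves of $C$. The open vertices for $(C,b)$ are the vertices of the strands and the sources, sinks and relays of $C$. By (C1), the strands are vertex disjoint, and the only other edges between open vertices are those of step 3.

The open vertices thus split into $p$ parts, one for each $j$, with no edges between different parts. Each part has one source and one sink. Hence $F$ serves $(C,b)$ exactly when it connects the source to the sink within every part.

Suppose that $L_{b,j}$ satisfies $C$. Choose labels $\alpha_i\in L_{b,j}(x_i)$ with a common image $\beta$. The strands $(i,j,\alpha_i)$ and the relays $v_{C,j}(i,\beta)$ give the required path in part $j$.

Conversely, take a path in $F$ from the source to the sink of part $j$. Give the relay $v_{C,j}(i,\beta)$ the value $\beta$, and give the vertices of strand $(i,j,\alpha)$ the value $\pi_i(\alpha)$. Adjacent vertices other than the source and the sink have equal values. So all internal vertices of the path have one value $\beta$. For each $i$, the marked edges of the strands $(i,j,\cdot)$ separate the source from the sink within part $j$. The path uses one of them, and therefore $\beta\in\pi_i(L_{b,j}(x_i))$. ∎

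#### 2.2.2 The reduction – phase 2

Take any switched network in which every region meets at most $\Delta$ others, and any integer
$$k\ge3w+\Delta+2|B|. \tag{2}$$
We extend $D$ to a graph $G$. It would be too expensive to join each $b\in B$ to all the vertices that it closes. Instead, $b$ acts on a small set of selectors, each shared by many members of $A$.

Partition $A$ into $\lceil|A|/|B|\rceil$ *groups* of size at most $|B|$. Add the following vertices:

- a *terminal* for each element of $A\cup B$, denoted by that element;
- a *hub* $h_c$ for each color $c$, a second hub $h'_c$ for each global color $c$, and $k$ *spare hubs*;
- a *guard* $g_y$ for each global vertex $y$;
- two *selectors* $s_{J,c}$ and $s'_{J,c}$ for each group $J$ and each global color $c$.

The set $E_0$ of new edges is built in five steps.

1. Join each $b\in B$ to all hubs and to all other terminals. Join two terminals of $A$ if they are in the same group or their regions meet.
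2. Join each $y\in V(D)$ to $h_{\chi(y)}$. Join each guard $g_y$ to $y$ and to $h'_{\chi(y)}$. Join $s_{J,c}$ to $h_c$, and $s'_{J,c}$ to $h'_c$.
3. For each $b\in B$, each group $J$ and each global color $c$, join $b$ to $s_{J,c}$ if $c\in Y_b$, and to $s'_{J,c}$ otherwise.
4. For each $a$ in a group $J$ and each $y\in R_a$, let $c=\chi(y)$.
   - If $y$ is global, join $a$ to $g_y$, $s_{J,c}$ and $s'_{J,c}$.
   - If $y\in Z_a\cup S_a$, join $a$ to $y$.
   - If $y$ is local and $y\notin Z_a\cup T_a$, join $a$ to $h_c$.
5. Join each $a\in A$ to as many spare hubs as are needed to make its degree exactly $k$.

Before step 5, the degree of $a$ is at most $2|B|+\Delta+3w$. So this step is possible by (2).

**Lemma 4.** *The graph $(V(G),E_0)$ is connected, and $|E_0|\le3|V(D)|+3k(|A|+|B|)$.*

**Proof:** Every hub and every other terminal is adjacent to any given $b\in B$, and every remaining vertex is adjacent to a hub.

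At most $k|A|$ edges are incident with $A$. Step 1 adds at most $|B|(|B|+2w+k)\le2k|B|$ further edges. Step 2 adds at most $3|V(D)|+2w|A|$, and step 3 adds at most $w(|A|+|B|)$. Since $3w\le k$, the bound follows. ∎

**Lemma 5.** *Let $a\in A$, $b\in B$ and $F\subseteq E(D)$. The set $E_0$ contains $k-p$ disjoint $a$–$b$ paths. The set $E_0\cup F$ contains $k$ disjoint $a$–$b$ paths if and only if $F$ serves $(a,b)$.*

**Proof:** Let $J$ be the group of $a$. For $y\in R_a$ of color $c$, write $g,h,h',s,s'$ for $g_y,h_c,h'_c,s_{J,c},s'_{J,c}$. The *padding paths* are the edge $ab$ and the paths in the following table. On each path of the table one vertex is put in brackets.

| For each | Padding paths |
|---|---|
| terminal or spare hub $v\ne b$ adjacent to $a$ | $(a,[v],b)$ |
| $y\in Z_a$ | $(a,[y],h,b)$ |
| local $y\in R_a\setminus(Z_a\cup T_a)$ | $(a,[h],b)$ |
| closed global $y\in R_a$ | $(a,g,[y],h,b)$, $\ (a,[s],b)$, $\ (a,s',[h'],b)$ |
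| open global $y\in R_a$ | $(a,[g],h',b)$, $\ (a,s,[h],b)$, $\ (a,[s'],b)$ |

These paths lie in $E_0$, and they are disjoint because the colors in $R_a$ are distinct. Every edge at $a$, except the $p$ edges to $S_a$, starts exactly one of them. So there are $k-p$ padding paths.

They avoid all open vertices and all hubs $h_{\chi(y)}$ with $y\in T_a$. If $F$ serves $(a,b)$, we extend each of its $p$ paths from the source to $a$, and from the sink through its hub to $b$. Together with the padding paths this gives $k$ disjoint paths.

For the converse, let $X$ be the set of vertices in brackets, so that $|X|=k-p-1$. The set $X$ contains $B\setminus\{b\}$, the set $J\setminus\{a\}$, and every $a'\ne a$ whose region meets $R_a$. Among $k$ disjoint $a$–$b$ paths, at least $p$ avoid both $X$ and the edge $ab$. Consider one such path.

**Claim 1.** *Its second vertex is in $S_a$.*

The other neighbors of $a$ outside $X\cup\{b\}$ are of three kinds.

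- The guard $g$ of a closed global vertex $y$. Its neighbors are $y$, $h'$, and terminals whose regions contain $y$.
- The selector $s'$ of a closed global vertex. Its neighbors are $h'$, members of $J$, and members of $B$ other than $b$.
- The selector $s$ of an open global vertex. Its neighbors are $h$, members of $J$, and members of $B$ other than $b$.

In each case all neighbors lie in $X\cup\{a\}$, so the path could not continue.

**Claim 2.** *If the path visits an open vertex $y\notin T_a$, then its next vertex is open.*

The neighbors of $y$ in $D$ lie in $R_a$, and the closed ones are in $X$. Its other neighbors are its hub $h$, its guard if it has one, and possibly terminals whose regions contain $y$. All of these lie in $X\cup\{a\}$.

By the two claims, the path goes from $a$ to a source and then stays on open vertices until it reaches a sink. No edge of $E_0$ joins two vertices of $D$, so this segment lies in $F$. The segments of $p$ such paths show that $F$ serves $(a,b)$. ∎

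#### 2.2.3 Analysis and hardness factor

We first combine the two phases. The edges of $E_0$ are regarded as unmarked.

**Lemma 6.** *There is a constant $c_m$ with the following property. Let $K$ be a core with at most $\kappa$ vertices and at most $\kappa$ unmarked edges, and let $k\ge c_m(\kappa+pq\log q+|B|)$. From $\Phi$ and $K$ we can construct, in polynomial time for fixed $k$, a graph $G$ such that:*

1. *the unmarked edges form a connected spanning subgraph with $O(k(qN+|B|))$ edges;*
2. *the least number of marked edges in a subgraph with $k$ disjoint $a$–$b$ paths for all $(a,b)\in A\times B$ is $p\,|B|\,\mathrm{opt}(\Phi)$.*

**Proof:** By (1) and $\Delta=O(q)$, condition (2) holds for a suitable $c_m$. The graph $D$ has $O(\kappa N+pq^2N)=O(kqN)$ vertices and unmarked edges, and $|A|\le qN$. So part 1 follows from Lemma 4. In part 2 we may assume that the subgraph contains all unmarked edges, and then Lemmas 3 and 5 apply. ∎

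**Theorem 1.** *For every $0<\varepsilon<1/2$ and every sufficiently large fixed $k$, instances of {1,k}-VC on $n$ vertices with*
$$\mathrm{opt}\le(1+\varepsilon)n\qquad\text{and}\qquad\mathrm{opt}\ge k^{1/2-\varepsilon}\,n$$
*are hard to distinguish. For all sufficiently large fixed $k$, the problem has no polynomial time $k^{1/2-\varepsilon}$-approximation algorithm unless NP ⊆ BPP.*

**Proof:** *Parameters.* Fix $m\ge6$ such that
$$\frac{m/2-4}{m+1}>\frac12-\varepsilon .$$
For a large integer $M$, let $q$ be the power of two with $M^{m/2}/2<q\le M^{m/2}$, and put $p=\lfloor M^{m-2}/(mq)\rfloor$. Then $1\le p\le q$ and $pq=\Theta(M^{m-2})$.

Use the core of Lemma 2, which has $|B|=M^m$. There is a constant $c$ such that Lemma 6 applies whenever $k\ge cM^{m+1}$. Given $k$, choose the largest such $M$, so that $k=\Theta(M^{m+1})$.

Take $\Phi$ from Lemma 1 with $N\ge k$, and construct $G$. Give requirement $k$ to the pairs in $A\times B$, and requirement 1 to all other pairs.

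*The yes case.* Take all unmarked edges and an optimal set of marked edges. This is feasible by Lemma 6. Since $|B|\le k\le N$ and $p\le q$, its size is at most
$$O(kqN)+2mNp|B|=O(NM^{3m/2+1}).$$
Fix an integer $t=\Theta(NM^{3m/2+1})$ that bounds this quantity and also bounds $|V(G)|$ in both cases.

*The no case.* We have $q^{2/m}\le M$. So the number of marked edges in any solution is at least
$$pM^m\cdot\frac{q^{1-2/m}}{200m}\,N=\Omega(NM^{2m-3})=\Omega(M^{m/2-4})\,t .$$

*Normalization.* Attach $\lceil t/\varepsilon\rceil$ new vertices of degree one to some vertex of $G$, and give requirement 1 to every new pair. This adds exactly $\lceil t/\varepsilon\rceil$ to the optimum. The final number $n$ of vertices satisfies $t/\varepsilon\le n=O(t)$.

In the yes case, $\mathrm{opt}\le t+\lceil t/\varepsilon\rceil\le(1+\varepsilon)n$. In the no case,
$$\mathrm{opt}=\Omega\!\left(k^{(m/2-4)/(m+1)}\right)n,$$
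which is at least $k^{1/2-\varepsilon}n$ for large $k$. The statement about approximation follows by applying this gap with $\varepsilon/2$. ∎

### 2.3 Application to rooted k-connectivity

With weights, the unmarked edges can be made free, and one setting is enough.

**Theorem 2.** *For every $\varepsilon>0$ and every sufficiently large fixed $k$, rooted $k$-connectivity in undirected graphs has no polynomial time $k^{1-\varepsilon}$-approximation algorithm unless NP ⊆ BPP. This holds even if all weights are 0 or 1, and the edges of weight 0 already contain $k-1$ disjoint paths from each terminal to the root.*

**Proof:** Fix $m\ge2$ with $m>2/\varepsilon$. Let $p=1$, and let the core be a matching of $q$ marked edges, with a single setting $b$. Lemma 6 then applies whenever $k\ge cq\log q$, for some constant $c$. Given $k$, let $q$ be the largest power of two with this property, so that $q=\Theta(k/\log k)$.

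Take $\Phi$ from Lemma 1 and construct $G$. Let $b$ be the root, and require $k$ disjoint paths to it from each $a\in A$. Give weight 1 to the marked edges and weight 0 to the rest. By Lemma 5, the edges of weight 0 provide $k-1$ of these paths. By Lemma 6, the optimal weight is $\mathrm{opt}(\Phi)$. The gap between the two cases of Lemma 1 is at least $q^{1-2/m}/(400m^2)$, which exceeds $k^{1-\varepsilon}$ for large $k$. ∎

**Remark.** Laekhanukit [15] gave an approximation preserving reduction from rooted $k$-connectivity to subset $k$-connectivity, in which all pairs from a given set have requirement $k$. So the factor $k^{1-\varepsilon}$ also holds for that problem, under the same assumption.

### 2.4 A rounding algorithm

We now consider unweighted VC-SNDP with arbitrary requirements. The algorithm discards most of the pairs, samples edges from a fractional solution, and repairs each remaining pair separately. Sampling followed by a union bound over obstructions is the approach of Berman et al. [3] for directed spanners. Here the obstructions are the potentials of a minimum cost flow.

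**Lemma 7.** *We can find in polynomial time a set $P$ of at most $16\,\mathrm{opt}$ pairs such that every subgraph that meets the requirements of $P$ is feasible.*

**Proof:** Scan the pairs of positive requirement in order of nonincreasing requirement. Add $uv$ to $P$ unless the graph $(V,P)$ already contains $r_{uv}$ disjoint $u$–$v$ paths.

Suppose that $H$ meets the requirements of $P$ but fails for a discarded pair $uv$. By Menger's theorem, we can separate $u$ from $v$ in $H$ by deleting fewer than $r_{uv}$ elements, each an edge or a vertex other than $u,v$. One of the $r_{uv}$ paths that caused $uv$ to be discarded avoids the deleted vertices. Two consecutive vertices of that path are then separated. But they form a pair of $P$ with requirement at least $r_{uv}$, a contradiction.

For $j\ge0$, let $P_j$ consist of the pairs in $P$ with requirement in $(2^{j-1},2^j]$. Their ends lie in $V_j=\{v:\hat r_v>2^{j-1}\}$. The graph $(V_j,P_j)$ has no $(2^j+1)$-vertex-connected subgraph, since the last pair of such a subgraph would have been discarded. By Proposition 2, $|P_j|\le2^{j+1}|V_j|$. Summing over $j$ gives $|P|\le8\sum_v\hat r_v\le16\,\mathrm{opt}$. ∎

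Let $x\in[0,1]^E$, and let $W$ be a vertex set containing $u$ and $v$. We say that $x$ *supports $uv$ inside $W$* if there is a $u$–$v$ flow of value $r_{uv}$ in $G[W]$ that sends at most $x_e$ in each direction along each edge $e$, and at most one unit through each vertex other than $u,v$. Given sets $W_{uv}$, minimizing $x(E)$ subject to these conditions for all $uv\in P$ is a linear program of polynomial size.

**Lemma 8.** *Suppose that $x$ supports each $uv\in P$ inside a given set $W_{uv}$ of at most $\sigma$ vertices. A randomized polynomial time algorithm finds a subgraph that meets the requirements of $P$ and has expected size $O(\sqrt{\sigma\log\sigma})\,(x(E)+|P|)$.*

**Proof:** Put $\rho=\sqrt{\sigma\log\sigma}$, and sample each edge $e$ independently with probability $\min\{1,\rho x_e\}$. We keep the sampled edges and repair each pair $uv\in P$ as follows.

Form a directed network with nodes $u^+$, $v^-$, and $y^-,y^+$ for each other $y\in W_{uv}$. It has two kinds of arcs.

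- The *unit arcs* are the arcs $y^-y^+$, and also $u^+v^-$ if $uv$ is an edge. They have capacity one and cost zero.
- Each other edge $yz$ of $G[W_{uv}]$ gives the *ordinary arcs* $y^+z^-$ and $z^+y^-$, whenever these nodes exist. They have infinite capacity. Their cost is zero if $yz$ was sampled, and one otherwise.

The hypothesis gives a flow $f$ of value $r_{uv}$ in this network, with at most $x_e$ on each arc of an edge $e$. Compute an integral minimum cost flow $f^*$ of the same value, and let $\omega$ be its cost. It yields $r_{uv}$ disjoint paths with at most $\omega+1$ unsampled edges, which we add to the solution.

The residual network of $f^*$ has no negative cycle. For each node, let $\varphi$ be the least cost of a residual path that ends there, the empty path included. This is an integer between $-2\sigma$ and 0. For an arc $\alpha$, put $\delta_\alpha=\varphi(\text{head})-\varphi(\text{tail})$.

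On an ordinary arc, $\delta_\alpha$ is at most the cost, with equality if $f^*_\alpha>0$. On a unit arc, $\delta_\alpha\le0$ if $f^*_\alpha=0$, and $\delta_\alpha\ge0$ if $f^*_\alpha=1$. Hence $\delta_\alpha f_\alpha\le\delta_\alpha f^*_\alpha$ on unit arcs. The two flows have equal value, so $\sum\delta_\alpha f_\alpha=\sum\delta_\alpha f^*_\alpha$ over all arcs. It follows that
$$\omega=\sum_{\alpha\text{ ordinary}}\delta_\alpha f^*_\alpha\ \le\sum_{\alpha\text{ ordinary}}\delta_\alpha f_\alpha\ \le\ 2x(E_\varphi),$$
where $E_\varphi$ is the set of edges that have an ordinary arc with $\delta_\alpha=1$. No edge of $E_\varphi$ was sampled.

The set $E_\varphi$ is determined by $\varphi$, and there are at most $(2\sigma+1)^{2\sigma}$ possible functions $\varphi$. A fixed edge set $E'$ misses the sample with probability at most $e^{-\rho x(E')}$. Therefore
$$\Pr[\omega\ge t]\le(2\sigma+1)^{2\sigma}e^{-\rho t/2},$$
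and $\mathbb E\,\omega=O(\sigma\log\sigma/\rho)=O(\rho)$. The expected size of the solution is at most $\rho\,x(E)+O(\rho)|P|$. ∎

**Theorem 3.** *Unweighted VC-SNDP with arbitrary requirements has a randomized polynomial time algorithm that always returns a feasible solution, of expected size $O(\sqrt{n\log n})\cdot\mathrm{opt}$.*

**Proof:** Take $P$ from Lemma 7, and solve the linear program with $W_{uv}=V$. Its value is at most $\mathrm{opt}$. Apply Lemma 8 with $\sigma=n$. ∎

**Remark.** The exponent in Theorem 1 cannot be raised by choosing a different switched network. Consider any feasible {1,k}-VC instance produced by phase 2, with $A\ne\emptyset$ and possibly with added vertices of degree one, and given together with its switched network.

We have $k(|A|+|B|)\le2\,\mathrm{opt}$ and $|B|\le k$. Thus $P=A\times B$ has size $O(\mathrm{opt})$, and so does $E_0$ by Lemma 4. Add $E_0$ to an optimal solution. By the proof of Lemma 5, each pair $(a,b)$ can then be routed inside a known set of $O(k)$ vertices, namely $R_a$, the hubs of its sinks, and the vertices of the padding paths. Lemma 8 with these sets, followed by adding a spanning tree, gives expected ratio $O(\sqrt{k\log k})$.

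## 3 Conclusions

Unless NP ⊆ BPP, the constant guarantees known for requirements 1 and 2, and for uniform requirements, do not extend to requirements 1 and $k$. For large fixed $k$, the best possible ratio lies between $k^{1/2-\varepsilon}$ and $k$. For weighted rooted $k$-connectivity, under the same assumption, it is $k^{1\pm o(1)}$.

We have not closed the first of these gaps. Theorem 3 gives ratio $O(\sqrt{k\log k})$ when $k$ is proportional to $n$, whereas Theorem 1 concerns fixed $k$. It remains open whether a ratio near $\sqrt k$, or even $o(k)$, can be achieved for all unweighted instances with positive requirements. It also remains open whether Lemma 1, the only randomized step of our reductions, can be made deterministic.
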